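\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{P_\Omega}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Fixed point and second-order iterative methods for\\ minimum rank completion of arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix completion problem asks for an $m\times n$ matrix of least rank with $p$ prescribed entries. It is NP-hard, and recovery guarantees apply only when the entries come from a matrix of low rank. For almost all data, a count of parameters shows that the rank must be at least $r_m$, the largest $r$ with $r(m+n-r)\le p$. Linear algebra attains a rank that can be twice as large. In this paper we close this gap for randomly placed entries. If $m/n$ is bounded above and below and $p\ge Cn\log n$, then with high probability \emph{every} choice of real values for the entries has a real completion of rank at most $(1+\varepsilon)r_m$, and such a completion can be computed in polynomial time. This gives an approximation scheme for the rank minimization problem itself, valid for almost all data and at every sampling ratio in this range. It also shows that the generic, typical and maximal completion ranks of a random pattern agree asymptotically. The algorithm combines a fixed point iteration, run at the edge of its stability, with a linearly convergent second-order method.

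\medskip\noindent{\bf Keywords} Matrix rank minimization $\cdot$ Matrix completion $\cdot$ Fixed point iterative method $\cdot$ State evolution $\cdot$ Maximal completion rank
\end{abstract}

\noindent{\bf AMS subject classification.} 15A83, 90C26, 60B20, 68W25

\section{Introduction}

Given a set $\Omega$ of $p$ positions in an $m\times n$ array and data $b\in\R^\Omega$, the matrix completion problem is
\begin{equation}\label{prob}
\begin{array}{cl}\min & \rank(X)\\ \text{s.t.} & \PO X=b,\end{array}
\end{equation}
where $X\in\R^{m\times n}$ and $\PO$ restricts a matrix to $\Omega$. This problem is NP-hard \cite{Peeters}. The matrices of rank at most $r$ form a set of dimension $D(r)=r(m+n-r)$. Ma, Goldfarb and Chen \cite{MGC} grade instances of \eqref{prob} by the ratio $FR=D(r)/p$, and they tune their algorithm FPCA by the largest rank with $FR\le1$,
\[
r_m=\Big\lfloor \tfrac12\big(m+n-\sqrt{(m+n)^2-4p}\,\big)\Big\rfloor .
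\]

In this paper we solve \eqref{prob} to within a factor $1+\varepsilon$ for almost all data on a random pattern $\Omega$. No low-rank matrix is assumed to lie behind the data.

\subsection{Connections to low-rank recovery}

Most of the theory of \eqref{prob} concerns the case $FR<1$, with $b=\PO M$ for a matrix $M$ of rank $r$. Nuclear norm minimization recovers an incoherent $M$ from few random entries \cite{CR,CT}, and the optimal order of their number has recently been determined \cite{Hariri,Yan}. In the experiments of \cite{MGC}, FPCA recovers random matrices with $FR$ close to $0.9$.

Such data form a null set in $\R^\Omega$. Measured data need not be near it, as \cite{MGC} observe for DNA microarrays, and any noise with a density moves the data out of it. The optimal value of \eqref{prob} is then at least $r_m$, and recovery theorems say nothing about it.

There is an elementary upper bound. For $m\le n$, fix a generic $U$ and solve the linear system $\PO(UV^\top)=b$ for $V$. This succeeds once the rank reaches the largest number of entries in a column, which is about $p/n$. For square matrices with $n\log n\ll p\ll n^2$, that is asymptotically $2r_m$. When half of the entries are known, it is $0.5n$, whereas $r_m\approx0.293n$.

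\subsection{Completion ranks}

The \emph{generic} rank of $\Omega$ is the optimal value of \eqref{prob} over $\mathbb C$ for almost all data. The \emph{typical} ranks are the optimal values over $\R$ that occur on open sets of data. The \emph{maximal} rank is the largest optimal value over all real data. These notions are studied in \cite{KTT,BBS,DK}, and the generic lower bound $r_m$ also appears in \cite{SXZ}.

The closest earlier work is that of Bernstein, Blekherman and Sinn \cite{BBS}. They show that the smallest typical rank is the generic rank. Adapting an argument of \cite{BT}, they bound the maximal rank by twice the generic rank, and a triangular pattern shows that the factor two cannot be improved in general. We know of no earlier bound, algorithmic or not, that removes this factor for random patterns. Our main result does so.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon\le1$ and $\Lambda\ge1$. There are a constant $C_0$ and a randomized algorithm with the following property. Let $m\le n\le\Lambda m$ and $C_0n\log n\le p\le mn$, and let $\Omega$ be a uniformly random set of $p$ positions. With probability tending to one as $n\to\infty$, the following holds simultaneously for all $b\in\R^\Omega$. The algorithm generates real matrices $X^j$ with
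\[
\rank(X^j)\le(1+\varepsilon)r_m,
\]
which converge linearly to an exact solution of $\PO X=b$. It reaches $\|\PO X^j-b\|_\infty\le\theta\|b\|_\infty$ in a number of operations polynomial in $n$ and $\log(1/\theta)$.

For every $\Omega$ and almost every $b$, no solution has rank less than $r_m$.
\end{theorem}

We count operations on real numbers and take the singular value decomposition (SVD) as a primitive. The degree of the polynomial does not depend on $\varepsilon$ or $\Lambda$. The data may be chosen adversarially after $\Omega$ is known.

\begin{corollary}
If $m/n$ is bounded above and below and $p/(n\log n)\to\infty$, then with probability tending to one the generic rank, all typical ranks and the maximal rank of $\Omega$ equal $(1+o(1))r_m$.
\end{corollary}

Montanari and Subag \cite{MS} solve slightly underdetermined real polynomial systems by Hessian descent, assuming that all coefficients are independent Gaussians. In \eqref{prob} the coefficients are zero or one and the right-hand side is arbitrary, so a different source of control is needed. Our algorithm has two stages. The first finds a point at which the map $(U,V)\mapsto\PO(UV^\top)$ nearly vanishes and has a nearly surjective derivative. The second spends $O(\varepsilon r_m)$ further columns to solve all of the equations exactly.

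Several ingredients have precedents. The memory term of the first stage is the correction used in orthogonal message passing \cite{MP} and its low-rank version \cite{TARM}. Building a solution from martingale increments is the idea of \cite{Mon}. Our proof of state evolution uses diagram expansions in the spirit of \cite{BLM15,JP,Male} and the Fock space description of Gaussian matrices \cite{VDN}. The second stage uses spare columns as a source of negative curvature, as in \cite{BM}, and it uses local Euclidean sections on an expander, as in \cite{GLW}.

\subsection{Outline and notation}

{\bf Outline.} Section 2 describes the fixed point iteration and analyzes a Gaussian model of it. Section 3 shows that the iteration follows this model, uniformly in the sampling ratio. Section 4 presents the second-order method. Section 5 proves its convergence and Theorem~\ref{thm:main}. Section 6 concludes.

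\medskip\noindent{\bf Notation.} Positive constants $c,C$ depend only on $\varepsilon$ and $\Lambda$, and ``w.h.p.'' means with probability tending to one. Until the proof of Theorem~\ref{thm:main} we assume that
\begin{equation}\label{standing}
m\le n\le\Lambda m,\qquad C_1\log n\le r\le(1-\varepsilon/5)m,\qquad q=D(r)/(mn),
\end{equation}
where $C_1$ is a large constant, and that $\Omega$ contains each position independently with probability $q$. Thus $q\asymp r/n$ and $1-q\ge c$.

We identify $\R^\Omega$ with the matrices supported on $\Omega$. We write $W$ for the matrix with entries $1_{\{e\in\Omega\}}-q$, and $\circ$ for the entrywise product. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_s$ are entrywise, and pairs of matrices carry the Euclidean norm $|\cdot|$. $P_V$ is the orthogonal projection onto the column space of $V$. For $z=(U,V)$ and $\xi=(x,y)$ we put
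\[
F(z)=\PO(UV^\top),\qquad J(z)\xi=\PO(xV^\top+Uy^\top),
\]
so that $F(z+\xi)=F(z)+J(z)\xi+F(\xi)$. A linear map into $\R^\Omega$ has $|\Omega|$ singular values, zeros included.

\section{Fixed point iterative algorithm}

The first stage updates factors $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$, together with a matrix $Z\in\R^{m\times n}$, by
\begin{equation}\label{step}
\left\{\begin{array}{ll}
x=ZV(V^\top V)^{-1}, & U^+=U+x,\\[2pt]
y=\big(I-V(V^\top V)^{-1}V^\top\big)Z^\top U^+(U^{+\top}U^+)^{-1},\quad & V^+=V+y,\\[2pt]
\Delta=xV^\top+U^+y^\top, & Z^+=-\dfrac{W\circ(\Delta-qZ)}{q(1-q)}.
\end{array}\right.
\end{equation}
Here $\Delta=ZP_V+P_{U^+}Z(I-P_V)$ is the change in $X=UV^\top$. On $\Omega$ we have $Z^+=Z-\Delta/q$. So \eqref{step} is a fixed point iteration of the type used in \cite{MGC}. It has step size $1/q$, a projection in place of the shrinkage operator, and a memory term off $\Omega$.

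Because $FR=1$ in \eqref{standing}, the iteration is marginally stable. We shall see that $\PO X$ keeps its size while $X$ grows like the square root of the number of steps. After rescaling, this produces the following object.

\begin{definition}
A pair $z=(U,V)$ with $r$ columns is a \emph{$(\delta,\eta,\tau)$-anchor} if $\|F(z)\|_2^2\le\delta n$ and at most $\eta nr$ singular values of $J(z)$ are smaller than $\tau$.
\end{definition}

For comparison, a pair with random unit rows has $\|F(z)\|_2^2\asymp n$. The difficulty is to make $\delta$ small while $\eta$ and $\tau$ stay fixed.

\subsection{The algorithm}

A \emph{source} is an $m\times r$ or $n\times r$ matrix with independent $N(0,1/n)$ entries. Sources are independent of each other and of $\Omega$. We replace each inverse in \eqref{step} by a polynomial $\pi$ of the same $r\times r$ matrix. This preserves the identities $\Delta=xV^\top+U^+y^\top$ and $U^+V^{+\top}=UV^\top+\Delta$.

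\medskip\noindent{\bf Algorithm 1 (Fixed point iteration).}
\begin{itemize}
\item Initialize: set $U=0$ and let $V$ be a source.
\item For $t=0,1,\dots,T+K+1$, compute $\Delta_t$ as follows.
\begin{itemize}
\item \emph{Seed steps}, $t=0$ and $t=T+1$: set $\Delta_t=\sqrt{q(1-q)n/r}\,AB^\top$ with new sources $A,B$.
\item \emph{Moving steps}, $1\le t\le T$: apply \eqref{step} with $Z=Z_t$, and replace $(U,V)$ by $(U^+,V^+)$.
\item \emph{Frozen steps}, $t\ge T+2$: apply \eqref{step} with $Z=Z_t$ and with $U$ in place of $U^+$. Do not change $(U,V)$.
\end{itemize}
After each step set
\begin{equation}\label{Z}
N_t=\Delta_t-q\sum_{1\le s\le t}\beta_{ts}Z_s,\qquad Z_{t+1}=-\frac{W\circ N_t}{q(1-q)}.
\end{equation}
\item Output: with $X_T=UV^\top$, return factors $(\bar U,\bar V)$ of $\frac{n}{r\sqrt T}X_T$ that have $r$ columns and satisfy $\bar U^\top\bar U=\bar V^\top\bar V$. They are obtained from the SVD.
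\end{itemize}

The steps after $t=T$ do not affect the output and serve only in the analysis. The coefficients $\beta_{ts}$ are defined below. Whatever they are, \eqref{Z} gives
\begin{equation}\label{tele}
\PO\Delta_t=q\,\PO\Big(\sum_{s\le t}\beta_{ts}Z_s-Z_{t+1}\Big).
\end{equation}

\subsection{The Gaussian model}

In the \emph{Gaussian model} we multiply $m,n,r$ by an integer $\nu\to\infty$, which leaves $q$ unchanged. We also replace the $Z_t$ by centered, jointly Gaussian matrices that are independent of the sources. Entries at different positions are independent, and $\E Z_s(e)Z_t(e)=\Sigma_{st}/n$. The matrices $U,V,\Delta_t,N_t$ are the same polynomials as before.

Write $\lip AB=\lim_\nu\E\ip AB/m$. We define $\beta$ and $\Sigma$ recursively by
\begin{equation}\label{SE}
\lip{N_t}{Z_s}=0\quad(s\le t),\qquad \Sigma_{s+1,t+1}=\frac{\lip{N_s}{N_t}}{q(1-q)}.
\end{equation}
By Wick's formula these numbers are rational expressions in $m/n$ and $r/n$. They can be computed in a number of operations independent of $n$. In seed steps $\beta_{ts}=0$.

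\begin{lemma}\label{lem:gauss}
For every $\eta>0$ there is $\sigma>0$ with the following property. For all $T,K$ and $0<\omega<1$ there is a polynomial $\pi$, the same for all dimensions satisfying \eqref{standing}, such that in the Gaussian model:
\begin{enumerate}
\item[(a)] $|\Sigma_{st}-\delta_{st}|\le\omega$, $\lip{\Delta_t}{\Delta_t}\le2q$, and $|\beta_{ts}-\delta_{ts}|\le\omega$ unless $t$ is a seed step;
\item[(b)] the limiting distribution of the $r$ largest squared singular values of $X_T$ is supported on an interval $[0,C_T]$, with $C_T$ independent of the dimensions, and gives mass at most $\eta$ to $[0,\sigma T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first study the \emph{exact scheme}, in which the inverses are exact and $\Sigma=I$.

\emph{Moments.} In a moving or frozen step, $U^+$ depends on $Z_t$ only through $Z_tP_V$, which is independent of $Z_t(I-P_V)$. Hence, conditionally on the past,
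\[
\E\Delta_t=0,\qquad \E\ip{\Delta_t}{Z_t}=\E\|\Delta_t\|_F^2=\frac{mr+r(n-r)}n=qm .
\]
It follows that $N_t=\Delta_t-qZ_t$ has conditional mean zero, is orthogonal to every $Z_s$, and satisfies $\E\|N_t\|_F^2=q(1-q)m$. In a seed step the same holds for $N_t=\Delta_t$. So \eqref{SE} is solved by $\Sigma=I$, with $\beta_{ts}=\delta_{ts}$ in all other steps.

\emph{Spectra.} We claim that all matrices that are inverted have spectra in a fixed compact subinterval of $(0,\infty)$, depending on $T$, except with probability exponentially small in $\nu$. Upper bounds follow inductively from the lower bounds and from $\|Z_t\|\le C$. The initial $V$ is well conditioned, and $V^{+\top}V^+\succeq V^\top V$. Moreover,
\begin{equation}\label{half}
U^+(V^\top V)^{1/2}=Y+G,\qquad Y=U(V^\top V)^{1/2},
\end{equation}
where $G$ is an $m\times r$ matrix of $N(0,1/n)$ variables independent of the past. For a unit vector $v$, the probability that $\|(Y+G)v\|_2\le2s$ is at most $(Cs)^m$. When $\|Y+G\|$ is bounded, a net of $(C'/s)^r$ vectors suffices, where $C'$ depends on that bound. Since $m-r\ge cm$, the least singular value of $Y+G$ is bounded below. This proves the claim.

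\emph{Growth.} The matrices $Y$ and $Y+G$ in \eqref{half} have the same nonzero singular values as $UV^\top$ and $U^+V^\top$. Interpolate between them by a Brownian motion $Y_u$, $0\le u\le1$, and put $\varphi(u)=r^{-1}\E\log\det(Y_u^\top Y_u)$. The Laplacian of $\log\det(Y^\top Y)$ is $2(m-r-1)\Tr(Y^\top Y)^{-1}$. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
\varphi'=\frac{m-r-1}{nr}\,\E\Tr(Y_u^\top Y_u)^{-1}\ge c\,e^{-\varphi}.
\]
So $e^\varphi$ increases by at least $c$. Adding $P_{U^+}Z(I-P_V)$ to $U^+V^\top$ adds a positive semidefinite matrix to $XX^\top$, and therefore decreases no singular value.

Let $\lambda$ be $1/T$ times one of the $r$ largest squared singular values of $X_T$, chosen uniformly at random. We have shown that $\E\log\lambda\ge\log c$. Also $\E\lambda=qm/r\le C$. Thus the nonnegative variable $\lambda-1-\log\lambda$ has mean at most $C$. Consequently $\Pr(\lambda\le4\sigma)\le\eta$ for some $\sigma$ independent of $T$.

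\emph{Polynomial approximation.} Let $\pi$ approximate $1/u$ uniformly on a slightly larger interval than the one found above. Let $o(1)$ denote quantities that tend to zero with the error of $\pi$, uniformly in the dimension ratios.

Suppose that $\Sigma=I+o(1)$ up to index $t$. Coupling through the Cholesky factor of $\Sigma$, we may assume that $Z_1,\dots,Z_t$ are within $o(1)$ of their exact counterparts in operator norm. The same then holds for $U$, $V$ and $\Delta_t$. The exceptional event has exponentially small probability and does not affect limiting moments.

Both versions of $\Delta_t$ have rank at most $2r\le Cqm$. Hence $\lip{\Delta_t}{Z_s}$ and $\lip{\Delta_t}{\Delta_s}$ differ from their exact values by $o(1)q$. By \eqref{SE}, the coefficients $\beta_{ts}$ and the next row of $\Sigma$ differ from their exact values by $o(1)$. Induction on $t$ gives (a). The closeness of the two versions of $X_T$ in operator norm gives (b).
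\end{proof}

\section{State evolution results}

In this section we show that Algorithm 1 produces an anchor. We need two lemmas. The first compares the given dimensions with their multiples, uniformly in $q$. The second identifies the limit when $q$ is fixed.

Both use diagrams. We call the index sets $[m]$, $[n]$ and $[r]$ the row, column and latent classes. A \emph{diagram} is a path together with some chords. Each edge of the path joins a latent vertex to a row or column vertex and is labelled by a source. Each chord joins a row vertex to a column vertex.

Given indices at the two ends, the value of the diagram is a sum over the indices of the other vertices. The summand is the product of the source entries along the edges and the entries of $W$ along the chords. Matrix multiplication concatenates diagrams. Entrywise multiplication by $W$ adds a chord between the ends. Taking a trace closes the path into a cycle.

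\begin{lemma}\label{lem:uniform}
Let $w$ be one of the quantities $q\ip{Z_s}{Z_t}$, $\ip{\Delta_s}{\Delta_t}$ or $\Tr(U^\top UV^\top V)^j$ computed from Algorithm 1, with $\pi$ as in Lemma~\ref{lem:gauss}. Let $\bar w$ be the limit of $\E w/r$ when $m,n,r$ are multiplied by $\nu\to\infty$. Then $\E(w/r-\bar w)^2=O(1/r)$, uniformly under \eqref{standing}.
\end{lemma}

\begin{proof}
Let $\varrho$ be the number of edges in a spanning forest of the chords of a diagram. We claim that every matrix $U,V,\Delta_t,Z_t$ is a linear combination, with bounded coefficients, of boundedly many diagrams weighted by $q^{-\varrho}$.

Indeed, $\varrho$ is additive under concatenation. Every diagram of $\Delta_t$ has an interior latent vertex that no chord passes over. Its ends are therefore not connected by chords, and the new chord in $q^{-1}W\circ\Delta_t$ raises $\varrho$ by one. The terms $W\circ Z_s$ in \eqref{Z} have bounded coefficients, and adding a chord does not lower $\varrho$. This proves the claim.

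Closing a path lowers $\varrho$ by one if its ends are connected by chords, and otherwise leaves $\varrho$ unchanged. Among the quantities in the lemma, the first case occurs only for $\ip{Z_s}{Z_t}$, where the factor $q$ compensates. So $w$ is a bounded combination of cycles weighted by $q^{-\varrho}$.

Consider such a cycle, with $L$ latent vertices and $L$ other vertices. Group the terms of its sum by the partition of the vertices according to equal indices. Suppose that the partition has $\ell$ latent blocks and $v$ other blocks, and that it leaves $f$ distinct chords. The expectation vanishes unless every Gaussian variable that occurs does so at least twice. In that case connectivity gives $v+\ell\le L+1$.

The chords divide the $L$ non-latent vertices into $L-\varrho$ components, and identifying vertices cannot increase this number. Hence $v-f\le L-\varrho$. Since $\E|W_e|^j\le2q$ for all $j\ge1$, the partition contributes at most a constant times
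\begin{equation}\label{count}
n^{-L}q^{-\varrho}\,n^vr^\ell q^f\asymp r^{\,v+\ell-L}\,q^{\,L-\varrho-v+f}\le r^{\,v+\ell-L}.
\end{equation}

Call the partition a \emph{tree partition} if $v+\ell=L+1$. The cycle is then folded onto a tree, and it traverses each edge of the tree exactly twice, with the same label. All other partitions contribute $O(1)$. In a tree partition, replacing the falling factorials that count the indices by powers also costs $O(1)$. What remains is homogeneous of degree one in $(m,n,r)$. Therefore $\E w=r\bar w+O(1)$.

For the variance, take two cycles. Terms in which they share no index cancel. In the other terms their union is connected. The argument for \eqref{count} then bounds the contribution of each partition by $O(r)$, both for the expected product and for the product of the expectations. So the variance of $w$ is $O(r)$.
\end{proof}

\begin{lemma}\label{lem:SE}
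As $\nu\to\infty$, the normalized expected trace of every polynomial in the sources, the $Z_t$ and their transposes has the same limit in Algorithm 1 as in the Gaussian model.
\end{lemma}

\begin{proof}
Now $q$ is fixed and $r\asymp n$. Call a matrix $E$ \emph{negligible} if $n^{-1}\E\|E\|_F^2\to0$. By \eqref{count}, all matrices below have bounded normalized moments of every order. By interpolation and H\"older's inequality, a negligible matrix stays negligible when multiplied by one of them. It also stays negligible under $W\circ{}$, because $|W_e|\le1$.

We consider diagrams $\gamma$ whose chords are distinct and do not cross. Let $[\gamma]$ be the value of $\gamma$ with the sum restricted to distinct indices at all vertices of the same class, the ends included. The path with no edges gives the identity matrix. An \emph{atom} is a single edge, or a diagram with a chord between its ends. Each $\gamma$ is a concatenation of atoms in a unique way.

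\emph{Orthogonality.} In a tree partition for $\E\ip{[\gamma]}{[\gamma']}$, the two paths become geodesics with the same ends, so they coincide. Their labels must agree. Their chords must agree too, since $\E W_e=0$. Thus distinct diagrams are asymptotically orthogonal, and
\begin{equation}\label{norm}
\E\|[\gamma]\|_F^2\sim n^{-\#\text{edges}}\,\big(q(1-q)\big)^{\#\text{chords}}\prod_{\text{vertices}}|\text{class}| .
\end{equation}
For an atom $a$, let $\kappa(a)$ be the right-hand side of \eqref{norm} divided by the size of the class of its first vertex.

\emph{Multiplication.} We claim that for an atom $a$, up to a negligible matrix,
\begin{equation}\label{fock}
[a][\gamma]=[a\gamma]+\begin{cases}\kappa(a)[\gamma'] & \text{if }\gamma=a^\top\gamma',\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Split the product according to the coincidences between the indices of $a$ and those of $\gamma$, apart from their junction. The part with no coincidence is $[a\gamma]$.

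Take any other part, and a tree partition that contributes to its expected squared norm. In the first of the two copies, $a$ and $\gamma$ become geodesics that start at the junction and share another vertex. So they share their first edge. That edge has now been traversed twice, and the second copy cannot use it.

Two chords can coincide only if the subpaths under them both traverse the geodesic between their common ends. Let $a'$ be the first atom of $\gamma$. If $a$ has a chord between its ends, that chord must be repeated, and it can be repeated only by a chord of $a'$. The same holds with $a$ and $a'$ exchanged. Hence $a$ and $a'$ have the same image in the tree. Every edge of this image is used twice, so the labels and all the chords of $a$ and $a'$ match. Therefore $a'=a^\top$.

Only one part survives, namely the one in which $a'$ retraces $a$. Its squared norm, and its inner product with $\kappa(a)[\gamma']$, are each given by a single tree partition. Both are asymptotic to $\kappa(a)^2\E\|[\gamma']\|_F^2$. This proves \eqref{fock}.

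Rule \eqref{fock} expands every product of atoms in the matrices $[\gamma]$. The normalized trace of the product is the coefficient of the identity. Independent Gaussian matrices with i.i.d.\ entries obey the same rules, by the same proof without chords. Hence the matrices $[a]$, taken up to transposition, have the limiting moments of independent Gaussian matrices with the norms \eqref{norm}.

\emph{Induction.} Suppose that, up to negligible errors, $Z_1,\dots,Z_t$ are linear combinations of atoms with chords, and that their limiting Gram matrix is $\Sigma$. Then they and the sources have the limiting moments of the Gaussian model.

Expand $N_t$ by \eqref{fock}. The part of the expansion that consists of single atoms lies in the span of $Z_1,\dots,Z_t$, because $N_t$ is an $m\times n$ polynomial in these matrices and the sources. By \eqref{SE}, that part is zero. For every remaining diagram $\gamma$, the matrix $W\circ[\gamma]$ is the value of an atom. By \eqref{norm}, this operation multiplies inner products by $q(1-q)$. So $Z_{t+1}$ is a combination of atoms, and its inner products with $Z_1,\dots,Z_{t+1}$ are those prescribed by \eqref{SE}.
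\end{proof}

We can now prove the main result about the first stage.

\begin{theorem}\label{thm:anchor}
For every $\eta>0$ there is $\tau>0$ such that, for every $\delta>0$, Algorithm 1 with suitable $T$ and $\pi$ returns a $(\delta,\eta,\tau)$-anchor w.h.p.
\end{theorem}

\begin{proof}
Let $\eta_1$ be a small constant multiple of $\eta$. Put $K=\lceil1/\eta_1\rceil$, and let $\sigma$ be given by Lemma~\ref{lem:gauss} for $\eta_1$. We take $T$ large in terms of $\delta$, and then $\omega$ small in terms of $T$ and $K$. Lemmas~\ref{lem:uniform} and~\ref{lem:SE} transfer the moments of the Gaussian model to Algorithm 1, with errors that tend to zero in $L^2$.

\emph{The residual.} Summing \eqref{tele} gives $\PO X_T=q\PO\sum_s\gamma_sZ_s$. As $\omega\to0$, the coefficients tend to those of $Z_1-Z_{T+1}$. Hence $\|\PO X_T\|_2^2\le3q^2m$ w.h.p. The output $z$ therefore satisfies $\|F(z)\|_2^2\le Cn/T\le\delta n$.

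\emph{The singular values of $X_T$.} Their squares are the eigenvalues of $U^\top UV^\top V$. Choose the square of a polynomial that is at least $1$ on $[0,\sigma T/2]$, at most $2$ on $[0,\sigma T]$, and at most $\eta_1$ on $[\sigma T,C_T]$. Its normalized trace shows that, w.h.p., at most $4\eta_1r$ of these $r$ eigenvalues are smaller than $\sigma T/2$.

\emph{The tangent space.} Let $\cT=\{xV^\top+Uy^\top\}$, with $U,V$ as they are after step $T$. Define
\[
g=q\PO Z_{T+2}=-\PO\Delta_{T+1},\qquad H=\sum_{j=1}^K\Big(1-\frac{j-1}K\Big)\Delta_{T+1+j}\in\cT .
\]
By \eqref{tele}, $g-\PO H=q\PO\sum_s\gamma'_sZ_s$. As $\omega\to0$, the coefficients tend to those of $K^{-1}\sum_{j=1}^KZ_{T+2+j}$.

Let $\E'$ denote expectation over the two sources of step $T+1$ only. Conditional expectation preserves convergence in $L^2$, so w.h.p.
\[
\E'\|g-\PO H\|_2^2\le3q^2m/K,\qquad \E'\|H\|_F^2\le3K^2qm .
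\]
Let $\mathcal Z\subset\R^\Omega$ be spanned by the left singular vectors of $\PO|_\cT$ whose squared singular values are below $q/K^3$. This space does not depend on those two sources. Under $\E'$, the entries of $g$ are centered and uncorrelated, with variance $q(1-q)/n$. Therefore
\[
\frac{q(1-q)}n\dim\mathcal Z=\E'\|P_{\mathcal Z}g\|_2^2\le2\E'\|g-\PO H\|_2^2+\frac{2q}{K^3}\E'\|H\|_F^2\le\frac{12q^2m}K .
\]
So $\cT$ has a subspace $\cT_1$ of dimension at least $|\Omega|-C\eta_1nr$ on which $\|\PO H\|_2^2\ge qK^{-3}\|H\|_F^2$.

\emph{The derivative.} Let $U_1,V_1$ hold the singular vectors of $X_T$ whose squared singular values are at least $\sigma T/2$. The space $\cT_2=\{xV_1^\top+U_1y^\top\}$ lies in $\cT$ and has codimension at most $4\eta_1r(m+n)$ there. Write $H\in\cT_2$ as $HP_{V_1}+P_{U_1}H(I-P_{V_1})$. This gives a pair $\xi=(x,y)$, linear in $H$, with
\[
H=x\bar V^\top+\bar Uy^\top,\qquad |\xi|^2\le\sqrt{2/\sigma}\,(r/n)\|H\|_F^2 .
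\]
For $H\in\cT_1\cap\cT_2$ we obtain $\|J(z)\xi\|_2^2\ge cK^{-3}\sqrt\sigma\,|\xi|^2$. This space has dimension at least $|\Omega|-C\eta_1nr\ge|\Omega|-\eta nr$. We may thus take $\tau^2=cK^{-3}\sqrt\sigma$, which does not depend on $T$.
\end{proof}

\section{Second-order iterative algorithm}

At an anchor a small fraction of the equations may still be degenerate, and we have to satisfy these as well. Let $k$ be an integer with $cr\le k\le r$. Draw standard Gaussian matrices $U'\in\R^{m\times k}$ and $V'\in\R^{n\times k}$, and put
\[
\cL=\{\PO(xV'^\top+U'y^\top)\}\subset\R^\Omega .
\]
Each element of $\cL$ has a completion of rank at most $2k$ that depends linearly on it. So it suffices to solve $F(z)+l=b$, where $l\in\cL$ and $z$ has $r+k$ columns.

We start from a $(\delta,\eta,\tau)$-anchor. If row $i$ of $F$ has squared norm above $\sqrt\delta$, we set row $i$ of $U$ to zero. This affects at most $\sqrt\delta\,n$ rows of $U$. We then append $k$ zero columns to both factors and call the result $z_0$. By homogeneity we may scale $b$ so that $\|b\|_\infty=\delta^{1/4}/\sqrt r$.

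Let $\kappa=\lceil\log|\Omega|\rceil$ and $a=c_1/(8n\sqrt r)$, where $c_1$ is the constant of Lemma~\ref{lem:spread} below.

\medskip\noindent{\bf Algorithm 2 (Second-order iteration).}
\begin{itemize}
\item Initialize: $z=z_0$ and $l=0$.
\item While $\rho=b-F(z)-l$ is nonzero, do the following.
\begin{itemize}
\item Set $\Phi=\|\rho\|_\kappa$ and $t=a\Phi/(2\kappa)$. Let $Y$ be the gradient of $\|\cdot\|_\kappa$ at $\rho$.
\item \emph{Linear step.} If $\|P_\cL Y\|_2\ge a/2$, add $tP_\cL Y/\|P_\cL Y\|_2$ to $l$.
\item \emph{Second-order step.} Otherwise, let $\xi$ maximize $\ip{Y-P_\cL Y}{F(\xi)}$ over unit vectors in $\ker J(z)$. Choose its sign so that $\ip{\xi}{z-z_0}\le0$, and add $\sqrt t\,\xi$ to $z$.
\end{itemize}
\end{itemize}

The vector $\xi$ is a top eigenvector of a symmetric matrix of order $O(nr)$. Because $J(z)\xi=0$, a second-order step changes $F(z)$ by exactly $tF(\xi)$. The algorithm never needs $J(z)$ to be surjective.

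\section{Convergence results}

We need three lemmas before proving convergence. We view $\Omega$ as a bipartite graph on the rows and columns. For a vertex $v$, we write $Y_v$ for the corresponding row or column of $Y$.

\begin{lemma}\label{lem:graph}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] All degrees are at most $Cr$.
\item[(b)] $\|\PO H\|_1\le q\|H\|_1+C\sqrt r\,\|H\|_*$ for all $H\in\R^{m\times n}$.
\item[(c)] $\|Y_v\|_2\le C\|Y_v\|_1/\sqrt r$ for all $Y\in\cL^\perp$ and all vertices $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Chernoff's bound.

For (b) we use a standard Rademacher argument; cf.\ \cite{SS}. Let $f=\sup_{\|H\|_*\le1}\sum_eW_e|H_e|$. Symmetrization and contraction give $\E f\le2\E\|S\|$, where $S$ has independent random signs on $\Omega$ and zeros elsewhere. Seginer's theorem \cite{Seg} applies to any matrix with i.i.d.\ centered entries. It bounds the expected operator norm by a constant times the expected largest Euclidean norm of a row or column. Hence $\E f\le C\sqrt r$. The function $f$ is convex and $1$-Lipschitz in the indicators of $\Omega$, so its variance is at most $1$ by the convex Poincar\'e inequality \cite[Theorem 3.17]{BLM}. Chebyshev's inequality gives (b).

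For (c), note that $Y\in\cL^\perp$ satisfies $YV'=0$ and $U'^\top Y=0$. Thus $Y_v$ lies in the kernel of a $k\times N$ Gaussian matrix, where $N\le Cr$ is the degree of $v$. For $N\le k$ this kernel is trivial. Otherwise, with probability at least $1-2e^{-ck}$, every $y$ in the kernel satisfies $\|y\|_2\le C\sqrt{\log(eN/k)/k}\,\|y\|_1$. This is the theorem of Kashin and Garnaev--Gluskin; see \cite[Chapters 9 and 10]{FR}. Since $C_1$ is large, a union bound over the vertices finishes the proof.
\end{proof}

From now on we assume the conclusions of Lemma~\ref{lem:graph}. Everything else in the analysis of Algorithm 2 is deterministic.

\begin{lemma}\label{lem:spread}
There is a constant $c_1>0$ such that every $Y\in\cL^\perp$ with $\|Y\|_1=nr$ satisfies $\|Y\|_*\le Cn\sqrt r$ and has at least $c_1n$ singular values that are at least $c_1\sqrt r$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:graph}(c), $\sum_v\|Y_v\|_2\le Cn\sqrt r$. This bounds $\|Y\|_*$.

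Let $R$ be a large constant, and call $v$ heavy if $\|Y_v\|_2>R\sqrt r$. There are at most $Cn/R$ heavy vertices. The set $E$ of edges that meet them has size at most $Cnr/R$.

Applying Lemma~\ref{lem:graph}(b) to the indicator of a rectangle shows that any $j$ vertices span at most $qj^2+C\sqrt r\,j$ edges of $\Omega$. We use this bound for $j\le n/\sqrt R$, and the size of $E$ for larger $j$. For large $r$, it follows that any $j$ vertices span at most $Crj/\sqrt R$ edges of $E$. By repeatedly removing a vertex of least degree, we can assign each edge of $E$ to one of its ends so that no vertex receives more than $Cr/\sqrt R$ edges. The Cauchy--Schwarz inequality gives
\[
\sum_{e\in E}|Y_e|\le CR^{-1/4}\sqrt r\sum_v\|Y_v\|_2\le CR^{-1/4}nr\le nr/2 .
\]

Let $\hat Y$ be $Y$ with its heavy rows and columns set to zero. Then $\|\hat Y\|_1\ge nr/2$ and $\|\hat Y\|_F^2\le R^2nr$. Since $\hat Y$ is supported on $\Omega$, Lemma~\ref{lem:graph}(b) gives $(1-q)\|\hat Y\|_1\le C\sqrt r\|\hat Y\|_*$. So for every $j$,
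\[
cn\sqrt r\le\|\hat Y\|_*\le R\sqrt{jnr}+n\,\sigma_j(\hat Y).
\]
Take $j=\lceil c_1n\rceil$ with $c_1$ small, and use $\sigma_j(Y)\ge\sigma_j(\hat Y)$.
\end{proof}

The next lemma is the key to the second stage. The spare columns supply many directions of positive curvature. Near the anchor, the first $r$ columns can cancel the first-order effect of most of these directions at a small cost.

\begin{lemma}\label{lem:direction}
There is $\eta>0$ such that for every $\tau>0$ there is $\gamma>0$ with the following property. Suppose that the last $k$ columns of $z_0$ vanish, and that at most $2\eta nr$ singular values of $J(z_0)$ are below $\tau$. If $|z-z_0|^2\le\gamma n$ and $Y\in\cL^\perp$, then some unit vector $\xi\in\ker J(z)$ satisfies $\ip Y{F(\xi)}\ge a\|Y\|_1$.
\end{lemma}

\begin{proof}
We may assume that $\|Y\|_1=nr$. Split $\xi=(\xi_1,\xi_2)$ and $J(z)=[J_1\ J_2]$ according to the first $r$ and the last $k$ columns. Then $F(\xi)=F(\xi_1)+F(\xi_2)$. The degree bound gives
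\[
\|J(z)-J(z_0)\|_F^2\le Cr|z-z_0|^2\le C\gamma nr .
\]
Let $s\le\tau/2$ be a number to be fixed below. If $\gamma$ is small in terms of $\eta$, $\tau$ and $s$, Weyl's inequalities show two things. At most $3\eta nr$ singular values of $J_1$ are below $\tau/2$, and at most $\eta nr$ singular values of $J_2$ exceed $s$.

Let $(u_i,v_i)$, $i\le\lceil c_1n\rceil$, be the leading pairs of singular vectors of $Y$. Consider the vectors
\[
\xi_2=\Big(\sum_iu_iw_i^\top,\ \sum_iv_iw_i^\top\Big),\qquad w_i\in\R^k .
\]
They form a space of dimension at least $c_1nk$. By Lemma~\ref{lem:spread}, $\ip Y{F(\xi_2)}\ge\frac12c_1\sqrt r\,|\xi_2|^2$ on this space. We impose three sets of linear conditions on $\xi_2$.
\begin{enumerate}
\item $\xi_2$ is orthogonal to the right singular vectors of $J_2$ with singular values above $s$.
\item $J_2\xi_2$ is orthogonal to the left singular vectors of $J_1$ with singular values below $\tau/2$.

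Under these two conditions, the least-norm solution $\xi_1=(x_1,y_1)$ of $J_1\xi_1=-J_2\xi_2$ exists, is linear in $\xi_2$, and satisfies $|\xi_1|\le2s|\xi_2|/\tau$.
\item The $r$ columns of $x_1$ are orthogonal to the leading $\lceil\eta n\rceil$ left singular vectors of $Y$.
\end{enumerate}
These are at most $6\eta nr$ conditions. We fix $\eta$ so that $6\eta nr<c_1nk$. Then some $\xi_2\ne0$ satisfies them all, and $J(z)\xi=0$.

By the third condition and the bound on $\|Y\|_*$,
\[
|\ip Y{F(\xi_1)}|\le\frac{\|Y\|_*}{\eta n}|\xi_1|^2\le\frac{C\sqrt r}\eta\,\frac{s^2}{\tau^2}\,|\xi_2|^2 .
\]
We fix $s$ so that this is at most $\frac14c_1\sqrt r\,|\xi_2|^2$. Since $|\xi|^2\le2|\xi_2|^2$, we obtain $\ip Y{F(\xi)}\ge\frac18c_1\sqrt r\,|\xi|^2=a\|Y\|_1|\xi|^2$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\eta$ be as in Lemma~\ref{lem:direction}. For every $\tau>0$ there is $\delta>0$ such that the following holds for large $n$. From any $(\delta,\eta,\tau)$-anchor and for any $b$, each step of Algorithm 2 multiplies $\Phi$ by at most $1-a^2/(8\kappa)$, and $(z,l)$ converges linearly to a solution of $F(z)+l=b$.
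\end{theorem}

\begin{proof}
Forming $z_0$ changes at most $C\sqrt\delta\,nr$ rows of $J$. For small $\delta$, the point $z_0$ therefore satisfies the hypothesis of Lemma~\ref{lem:direction}. Every row of $F(z_0)$ has Euclidean norm at most $\delta^{1/4}$.

The gradient $Y$ satisfies $\ip Y\rho=\Phi$ and $1\le\|Y\|_1\le|\Omega|^{1/\kappa}\le e$. We use the smoothness inequality for $\ell_\kappa$, $\kappa\ge2$ (see \cite{BCL}):
\[
\|\rho-th\|_\kappa^2\le\Phi^2-2t\Phi\ip Yh+(\kappa-1)t^2\|h\|_\kappa^2 .
\]
If $\|h\|_2\le1$ and $\ip Yh\ge a/2$, our choice of $t$ gives
\begin{equation}\label{decrease}
\|\rho-th\|_\kappa\le\Phi-at/4=\big(1-a^2/(8\kappa)\big)\Phi .
\end{equation}
A linear step has this form with $h=P_\cL Y/\|P_\cL Y\|_2$.

Now consider a second-order step taken while $|z-z_0|^2\le\gamma n$. Put $Y'=Y-P_\cL Y$. Since $a\sqrt{|\Omega|}=O(n^{-1/2})$, we have $0.9\le\|Y'\|_1\le3$. The step subtracts $th$ from $\rho$, where $h=F(\xi)$ and $\|h\|_2\le1/2$. Lemma~\ref{lem:direction} gives $\ip Yh\ge0.9a-a/4\ge a/2$. So \eqref{decrease} holds again.

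It remains to show that $z$ stays in the ball $|z-z_0|^2\le\gamma n$. At any second-order step,
\[
\Phi=\ip{Y'}\rho+\ip{P_\cL Y}\rho\le\ip{Y'}{b-F(z)}+\tfrac12a\sqrt{|\Omega|}\,\Phi .
\]
At the first such step $z=z_0$. Let $\Phi_1$ be the value of $\Phi$ at that time. By Lemma~\ref{lem:graph}(c),
\[
\Phi_1\le2\|Y'\|_1\|b\|_\infty+2\delta^{1/4}\sum_{i=1}^m\|Y'_i\|_2\le C\delta^{1/4}/\sqrt r .
\]
By the choice of sign, a second-order step increases $|z-z_0|^2$ by at most $t$. By \eqref{decrease}, it decreases $\Phi$ by at least $at/4$. Inductively,
\[
|z-z_0|^2\le4\Phi_1/a\le C\delta^{1/4}n\le\gamma n,
\]
provided that $\delta$ is small. Hence \eqref{decrease} holds at every step. The step lengths $t$ and $\sqrt t$ decay geometrically, so $(z,l)$ converges linearly. The residual at the limit is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $(1+\varepsilon)r_m\ge m$, any completion will do. Otherwise set $r=\lceil(1+\varepsilon/2)r_m\rceil$ and $k=\lceil\varepsilon r_m/8\rceil$. For large $C_0$ and $n$, conditions \eqref{standing} hold and $r+3k\le(1+\varepsilon)r_m$. Moreover $D(r)\ge p+cnr$, because $D(r_m+1)>p$.

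Draw a binomial variable with parameters $mn$ and $q$. It exceeds $p$ w.h.p. Enlarge $\Omega$ to this size by adding uniformly random positions, and extend $b$ by zeros. The law of the enlarged pattern is within $o(1)$, in total variation, of independent sampling with probability $q$.

Now choose the constants in order. Take $\eta$ from Lemma~\ref{lem:direction}, then $\tau$ from Theorem~\ref{thm:anchor}, then $\delta$ from Theorem~\ref{thm:conv}, and finally $T$ and $\pi$ from Theorem~\ref{thm:anchor}. W.h.p.\ Algorithm 1 returns an anchor and the conclusions of Lemma~\ref{lem:graph} hold. Neither event involves $b$.

Let $X^j$ be the product of the factors in the $j$-th iterate $z$ of Algorithm 2, plus the completion of $l$ of rank at most $2k$. We undo the scaling of $b$ at the end. Then $\rank(X^j)\le r+3k$, and by Theorem~\ref{thm:conv} the $X^j$ converge linearly to an exact completion.

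Algorithm 1 uses a bounded number of matrix products and one SVD. Initially $\Phi\le C\sqrt r\|b\|_\infty$, and $\|\rho\|_\infty\le\Phi$ throughout. So $O(n^2r\log n\,\log(n/\theta))$ steps of Algorithm 2 reach accuracy $\theta$. Each step takes polynomially many operations.

Finally, if $r'<r_m$ then $D(r')<p$. The data that can be completed to rank $r'$ form the linear image of a semialgebraic set of dimension $D(r')$, which is a null set in $\R^\Omega$.
\end{proof}

\section{Conclusions and discussions}

We have shown that on a random pattern the parameter count $r_m$ determines, up to a factor $1+\varepsilon$, the rank needed to fit arbitrary real data, and that this rank can be reached in polynomial time. Thus the line $FR=1$, which limits unique recovery in \cite{MGC}, is also the threshold beyond which every instance becomes efficiently solvable. In particular, if independent Gaussian noise of any positive variance is added to the observed entries of any matrix, then \eqref{prob} can be solved to within a factor $1+\varepsilon$.

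The result has three limitations. For the null set of data that come from a matrix of much smaller rank, the algorithm still returns a completion of rank up to $(1+\varepsilon)r_m$, so it complements recovery methods and does not replace them. Our constants grow rapidly as $\varepsilon\to0$, and we report no numerical experiments. Finally, we do not know whether rank $r_m+O(1)$ suffices for all data, or whether $p\ge C_0n\log n$ can be relaxed to $p\ge C_0n$.

\end{document}
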